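\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Energy Dissipation: Sharp Limits of Self-Adaptive Learning Rates for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Energy-based optimizers replace a predefined schedule with a learning rate tied to a decreasing auxiliary variable. This paper determines the best convergence exponents of all scalar rules of this kind, however they use the observed losses and gradients. When the strong convexity constant $\mu$ and the stopping time $T$ are unknown, the best guarantee of the form $T^{-b}/\mu$ has $b=2/3$ for predefined schedules and $b=2\sqrt2-2$ for non-increasing adaptive learning rates. The optimal exponent $b=1$ is reached only if the learning rate can rise again. More generally, if it may rise by a factor $T^\theta$, then the rates $T^{-a}$ on convex losses and $T^{-b}$ on strongly convex losses, with $a\le1/2$ and $b\le1$, are attainable together exactly when $a(2+b)\le(1+\theta)(2-b)$. An explicit scheduler attains this frontier up to logarithmic factors. The lower bound holds for smooth losses in dimension six, and for non-increasing rates it survives any averaging of the iterates.
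\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) needs different learning rates on different problems. Up to logarithms, the rate $t^{-1/2}$ gives error $T^{-1/2}$ on convex losses, and the rate $1/(\mu t)$ gives error $1/(\mu T)$ on $\mu$-strongly convex ones. A user rarely knows $\mu$, or when training will stop. The Vector Auxiliary Variable (VAV) method of Zhang, Moya and Lin \cite{vav} proposes to let the run decide. An auxiliary variable $r$, which can only decrease, is read as the distance to the minimum and sets the learning rate. We ask how good such a scheduler can be, whatever the formula for $r$. It can be polynomially better than every predefined schedule, but dissipation itself keeps it polynomially far from optimal.

\subsection{Problem Setting}
We minimize a convex function $f:\R^n\to\R$ with minimum $f^*$ by
\begin{equation}\label{sgd}
x_{t+1}=x_t-\alpha_tG_t,\qquad G_t=G(x_t;\xi_t),
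\end{equation}
where $G_t$ is an unbiased stochastic gradient. We write $\Delta_t=f(x_t)-f^*$.

A \emph{scheduler} with base rate $\eta$ is any measurable, possibly randomized, rule that selects $\alpha_t\in(0,\eta]$ from the history up to and including step $t$. The history contains the iterates and the sampled losses and gradients. It may even contain the exact values $f(x_s)$ and $\nabla f(x_s)$ for $s\le t$. The scheduler is told neither $\mu$ nor the stopping time.

\subsection{Previous Works}
Scalar auxiliary variables come from the numerical analysis of gradient flows \cite{sav}, and energy-based step sizes entered optimization through AEGD \cite{aegd}. The use of $r$ as a scheduler is proposed in \cite{vav} and supported there by experiments. Many other adaptive rules also produce non-increasing rates, including Kesten's rule \cite{kesten}, AdaGrad-Norm \cite{ward} and convergence diagnostics \cite{pflug,pesme}. The closest work is by Pesme, Dieuleveut and Flammarion \cite{pesme}. They show that a diagnostic which knows the problem constants gives a $1/T$ rate, prove that Pflug's test fails, and propose a heuristic test based on the distance travelled.

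The rates $T^{-1/2}$ and $1/(\mu T)$ are minimax optimal \cite{agarwal}. The trade-off between them for polynomial schedules is classical \cite{mb}. With a known horizon, decreasing step sizes can adapt to an unknown $\mu$ \cite{jn,vaswani}. Without a horizon, recent lower bounds show that predefined schedules lose logarithmic factors on convex losses \cite{ks,lcw}. These negative results concern predefined schedules or one particular test. We know of no earlier polynomial lower bound for all non-increasing adaptive rules.

\subsection{Our Contribution}
The table summarizes the results. The middle column gives the pairs for which one scheduler can have error $T^{-a}$ on convex losses and $T^{-b}$ on strongly convex losses, where $a\le1/2$ and $b\le1$. Every entry is sharp.
\begin{center}
\begin{tabular}{lcc}
\hline
Learning rate & Attainable $(a,b)$ & Best $b$ in $T^{-b}/\mu$\\ \hline
Predefined & $a+b\le1$ & $2/3$\\
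Adaptive, non-increasing & $a(2+b)\le 2-b$ & $2\sqrt2-2$\\
Adaptive, may rise by $T^\theta$, $\theta\le\frac12$ & $a(2+b)\le(1+\theta)(2-b)$ & $\sqrt{\theta^2+8\theta+8}-\theta-2$\\ \hline
\end{tabular}
\end{center}
\begin{itemize}
\item \textbf{A Lower Bound for Every Dissipative Scheduler:} We construct a well-conditioned problem and an ill-conditioned one that return identical observations until the learning rate has become too small for the second.
\item \textbf{A Matching Scheduler:} One algorithm attains the whole adaptive frontier. Its auxiliary variable is non-increasing and bounds the true optimality gap up to logarithms.
\item \textbf{A Loss under Gaussian Noise:} For non-increasing rules based on past gradients, a polynomial loss remains on quadratics with additive Gaussian noise.
\end{itemize}

\section{Dissipative Schedulers}
For $\theta\ge0$, we call a scheduler \emph{$\theta$-dissipative} if there is a constant $K\ge1$ such that every run satisfies
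\begin{equation}\label{diss}
\alpha_t\le K(t+1)^\theta\alpha_s\qquad\text{for all }s\le t.
\end{equation}
For $\theta=0$ we simply say \emph{dissipative}. This means that $\alpha_t$ is within a constant factor of some non-increasing auxiliary variable.

All non-increasing rules are dissipative. So is the scalar form of the method in \cite{vav}, with or without relaxation and scheduling. Its learning rate is
$$\alpha_t=\frac{\eta_tr_t}{F_t\big(1+\eta_t\|G_t\|^2/(2F_t^2)\big)},\qquad F_t=\sqrt{f(x_t;\xi_t)+c},$$
with $\eta_t$ and $r_t$ non-increasing. Hence \eqref{diss} holds with $\theta=0$ whenever the gradients are bounded and $F_t$ stays between two positive constants.

Our scheduler also keeps a non-increasing variable $r$, but lowers it only when the iterates stall. Suppose that $m$ steps are taken from $x_s$ at a constant rate $\alpha$. We call these steps a \emph{window}. The window \emph{passes} if
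\begin{equation}\label{test}
\rho+\alpha\le m\alpha r,\qquad\text{where }\rho=\max_{s\le k\le s+m}\|x_k-x_s\|,
\end{equation}
and it \emph{fails} otherwise. A slope much larger than $r$ would carry the iterate farther than \eqref{test} allows. The distance travelled has been used to set learning rates before \cite{pesme,dog}. The exponents obtained here come from the threshold in \eqref{test} and from the relation between $\alpha$ and $r$.

\section{Discussion of the Algorithm}
\subsection{Baseline Algorithm}
Algorithm~\ref{alg} halves $r$ after a passing window. After a failure it lengthens the window or, if the window is already long, raises the learning rate up to a cap. The windows that share one value of $r$ form a \emph{stage}. We write $r_t$ for the value in force at step $t$.

\begin{algorithm}[h]
\caption{Stall Scheduler}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, $a\in[1/3,1/2]$, $\kappa\in[1/a-1,\,2]$
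\State $r\gets1$, $\alpha\gets1$, $m\gets1$
\Loop
\State Take $m$ steps of \eqref{sgd} at rate $\alpha$ and record $\rho$
\If{$\rho+\alpha\le m\alpha r$}
\State $r\gets r/2$, then $\alpha\gets r^\kappa$ and $m\gets1$
\ElsIf{$m\ge r^{-1/a}$ and $\alpha<r^{1/a-1}$}
\State $\alpha\gets\min\{2\alpha,\,r^{1/a-1}\}$
\Else
\State $m\gets2m$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Cost of the Proposed Method}
Each step uses one stochastic gradient and one extra norm, and one extra vector is stored. The method never evaluates the loss, rejects a step or averages iterates.

\subsection{The Role of Parameters in the Proposed Algorithm}
\begin{itemize}
\item \textbf{$a$:} This is the exponent guaranteed on convex losses.
\item \textbf{$\kappa$:} This fixes the exponent $b=2\kappa/(2+\kappa)$ on strongly convex losses. If $\kappa=1/a-1$, the middle branch is never used and $\alpha_t=r_t^\kappa$ is non-increasing. The best such choice for an unknown $\mu$ is $\kappa=\sqrt2$. The choice $(a,\kappa)=(1/2,2)$ gives both minimax rates up to logarithms.
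\end{itemize}

\section{Theoretical Analysis}
This section states the results and explains the main difficulty. All proofs are in Appendix~\ref{app}. We first record how far Algorithm~\ref{alg} can raise its learning rate.

\begin{theorem}\label{thm:diss}
Algorithm~\ref{alg} is $\theta$-dissipative with $K=1$ and $\theta=a(1+\kappa)-1$.
\end{theorem}

The convergence results use the following normalized assumptions.
\begin{enumerate}
\item[(A.1)] \textbf{Convexity:} $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le1$.
\item[(A.2)] \textbf{Unbiased gradients:} The $\xi_t$ are independent and identically distributed, and $\E\,G(x;\xi)\in\partial f(x)$ for all $x$.
\item[(A.3)] \textbf{Bounded gradients:} $\|G(x;\xi)\|\le1$.
\item[(A.4)] \textbf{Smoothness:} $\nabla f$ exists and is $1$-Lipschitz.
\item[(A.5)] \textbf{Strong convexity:} $f$ is $\mu$-strongly convex on the unit ball around $x^*$, where $0<\mu\le1$.
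\end{enumerate}
Let $\mathcal P$ be the class of problems, in any dimension, that satisfy (A.1)--(A.4). Let $\mathcal P_\mu$ be the subclass that also satisfies (A.5). The upper bound does not need smoothness.

\begin{theorem}\label{thm:upper}
Let (A.1)--(A.3) hold, let $\delta\in(0,1)$, and put $b=2\kappa/(2+\kappa)$. There is an absolute constant $C$ such that, with $\Lambda_T=C\log^C(3(T+1)^3/\delta)$ and with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
$$\Delta_T\le\Lambda_T\,r_{T-1}\quad\text{and}\quad r_{T-1}\le\Lambda_T\,T^{-a}\qquad\text{for all }T\ge1.$$
If (A.5) also holds, then on the same event
$$\Delta_T\le\Lambda_T\min\left\{\frac{T^{-b}}{\mu^2},\ \frac{T^{-\min\{b,2a\}}}{\mu}\right\}\qquad\text{for all }T\ge1.$$
\end{theorem}

We say that a scheduler \emph{guarantees} a bound $\varepsilon(T)$ on a class if, on every problem of the class,
$$\PP\big(\Delta_T\le\varepsilon(T)\text{ for all }T\ge1\big)\ge2/3.$$
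The central result is the following lower bound. Define
$$a_\theta(b)=(1+\theta)\,\frac{2-b}{2+b}.$$

\begin{theorem}\label{thm:lower}
Let $\frac12+\theta<b<1$ and $\lambda=\min\{1/5,1/(4\eta)\}$. Suppose that a $\theta$-dissipative scheduler with base rate $\eta$ guarantees $CT^{-b}$ on $\mathcal P_\lambda$. Then there are $c>0$ and arbitrarily large $T$ with the following property. For $\mu=cT^{-a_\theta(b)}$, some problem of dimension six in $\mathcal P_\mu$ has
$$\PP\big(\Delta_T\ge cT^{-a_\theta(b)}\big)\ge2/3.$$
If $\theta=0$, this remains true when $x_T$ is replaced, in both hypothesis and conclusion, by any output in the convex hull of $x_0,\dots,x_T$.
\end{theorem}

To state that the two bounds match, we use two definitions that ignore logarithms. A scheduler \emph{attains} $(a,b)$ if, for all $a'<a$, $b'<b$ and $\mu$, there is $C$ such that it guarantees $CT^{-a'}$ on $\mathcal P$ and $CT^{-b'}$ on $\mathcal P_\mu$. It \emph{adapts with exponent} $b$ if, for every $b'<b$, there is a single $C$ such that it guarantees $CT^{-b'}/\mu$ on $\mathcal P_\mu$ for every $\mu$.

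\begin{theorem}\label{thm:main}
Let $0<a\le1/2$, $0<b\le1$ and $0\le\theta\le1/2$.
\begin{enumerate}
\item[(i)] Some $\theta$-dissipative scheduler attains $(a,b)$ if and only if $a\le a_\theta(b)$.
\item[(ii)] Some $\theta$-dissipative scheduler adapts with exponent $b$ if and only if
$$b\le b_\theta:=\sqrt{\theta^2+8\theta+8}-\theta-2.$$
In particular, $b_0=2\sqrt2-2$ and $b_{1/2}=1$.
\item[(iii)] Some predefined sequence $(\alpha_t)$, monotone or not, attains $(a,b)$ if and only if $a+b\le1$. Some such sequence adapts with exponent $b$ if and only if $b\le2/3$.
\end{enumerate}
\end{theorem}

We now explain the exponent for $\theta=0$. An error of $N^{-b}$ at time $N$ forces a learning rate of order $N^{-b}$. The iterates may then lie at distance $R=N^{-b/2}$ from the minimizer, and the learning rates used so far sum to at most about $N^{1-b}$. A slope $g=R/N^{1-b}$ has therefore moved the iterate by no more than $R$. If this slope continues for a unit distance, descending it takes $T=N^b/g$ steps. During that time the error is of order $g=T^{-(2-b)/(2+b)}$.

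The main challenge is to hide such a slope from a scheduler that sees exact gradients. We need a strongly convex problem on which one partial derivative stays above $g$ at every iterate, whichever learning rates are chosen. We couple a coordinate $v$ to the radius of a planar variable $z$, so that $v$ relaxes toward $\|z\|/2$. Noise tangent to circles increases $\|z\|$ by the same amount for either sign, and switching it on and off holds $\|z\|$ just below $2v$. The iterates then approach the minimizer from one side only, and the loss can be changed on the other side without being noticed.

This construction uses noise that depends on $x$. A different argument shows that a polynomial loss also occurs in the simplest noise model.

\begin{theorem}\label{thm:gauss}
Let $\mathcal Q_\mu$ be the class of quadratics, in any dimension $n$, with $\mu I\preceq\nabla^2f\preceq I$, $\|x_0-x^*\|\le1$ and additive gradient noise $\mathcal N(0,I/(4n))$. Consider a possibly randomized scheduler with $1\ge\alpha_0\ge\alpha_1\ge\cdots$ that computes $\alpha_t$ from $G_0,\dots,G_{t-1}$. There is no $C$ such that it guarantees $CT^{-9/10}/\mu$ on $\mathcal Q_\mu$ for every $\mu$.
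\end{theorem}

\section{Discussion of the Results}
\subsection{Interpretation}
\begin{itemize}
\item \textbf{The cost of dissipation:} A dissipative scheduler that is optimal on convex losses has at best the rate $T^{-2/3}$ on strongly convex ones. One that has the rate $T^{-1}$ on strongly convex losses has at best $T^{-1/3}$ on convex ones.
\item \textbf{$r$ as a measure of progress:} Theorem~\ref{thm:upper} confirms that a decreasing, computable variable can bound the optimality gap at the optimal convex rate. The loss comes from making the learning rate decrease with it.
\item \textbf{Raising the learning rate:} Both minimax rates together require $\theta\ge1/2$. For the last iterate, predefined warm restarts \cite{sgdr} do not suffice, by Theorem~\ref{thm:main}(iii).
\item \textbf{Averaging:} Averaged SGD adapts to strong convexity for logistic regression \cite{bach}. Theorem~\ref{thm:lower} shows that, on the class $\mathcal P$, no averaging scheme repairs a dissipative scheduler.
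\end{itemize}

\subsection{Important Considerations}
\begin{itemize}
\item \textbf{Scope:} The lower bounds concern a scalar learning rate and a single trajectory. They do not cover per-coordinate rates, momentum, or tests that evaluate gradients away from the iterates.
\item \textbf{Sharpness:} Theorem~\ref{thm:main} determines exponents, not logarithmic factors. We do not claim that the exponent $9/10$ in Theorem~\ref{thm:gauss} is sharp.
\end{itemize}

\section{Conclusion}
We have determined the exponents available to scalar self-adaptive learning rates that obey a dissipation constraint. Observing the run improves the exponent for unknown strong convexity from $2/3$ to $2\sqrt2-2$. Reaching $1$ requires a learning rate that can rise again. The corresponding frontiers for per-coordinate rates and for additive noise are not settled here.

\appendix
\section{Theoretical Analysis}\label{app}
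Auxiliary symbols are local to each subsection.

\subsection{The Stall Scheduler is $\theta$-Dissipative}
\begin{proof}[Proof of Theorem~\ref{thm:diss}]
At all times $r^\kappa\le\alpha\le r^{1/a-1}\le r$. Thus $\alpha_s\ge r_t^\kappa$ for $s\le t$, which settles the case $\alpha_t=r_t^\kappa$. Otherwise the rate has been raised in the current stage, so $t\ge r_t^{-1/a}$. Then
$$\alpha_t/\alpha_s\le r_t^{1/a-1-\kappa}=r_t^{-\theta/a}\le t^\theta.\qedhere$$
\end{proof}

\subsection{Convergence of the Stall Scheduler}\label{app:upper}
Let $W_t=\|x_t-x^*\|$ and $\ell_t=\log(3(t+1)^3/\delta)$, and let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$. Part (ii) of the next lemma is a pathwise form of the suffix argument of \cite{sz}; see \cite{harvey} for high-probability bounds of this kind.

\begin{lemma}\label{lem:window}
Let (A.1)--(A.3) hold, and let $\alpha_s,r_s>0$ be $\mathcal F_s$-measurable. With probability at least $1-\delta$, the following holds for all $s<t$ such that $\alpha_s=\dots=\alpha_{t-1}=\alpha$. Here $m=t-s$ and $\ell=\ell_t$.
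\begin{enumerate}
\item[(i)] $W_t\le W_s+\alpha\sqrt{32m\ell}$ and $\min_{s\le k<t}\Delta_k\le W_s^2/(\alpha m)+32\alpha\ell$.
\item[(ii)] $\Delta_t\le\min_{s\le k\le t}\Delta_k+33\alpha\ell^2$.
\item[(iii)] If \eqref{test} holds with $r=r_s$, then $\Delta_k\le\max\{\alpha,16\ell rW_k\}$ for some $k\in[s,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s<t$ and condition on $\mathcal F_s$. We analyze the run that keeps the rate $\alpha=\alpha_s$ forever after time $s$. It agrees with the true run on $[s,t]$ whenever the hypothesis holds. For each pair we exclude three events of probability at most $e^{-\ell}$. Their total probability is at most $\delta\sum_{t\ge1}t/(t+1)^3\le\delta$.

\emph{A basic inequality.} Let $y\in\{x^*,x_s\}$, $d=\|x_s-y\|$, $\nu=\alpha\sqrt{32m\ell}$ and $D=d+\nu$. By convexity,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha\big(f(x_k)-f(y)\big)+\alpha^2+Z_k,$$
where $Z_k=2\alpha\langle\E[G_k|\mathcal F_k]-G_k,\,x_k-y\rangle$. The martingale differences $Z_k\mathbf 1\{\|x_k-y\|\le D\}$ lie conditionally in intervals of length $4\alpha D$. By the maximal Azuma--Hoeffding inequality, their first $m$ partial sums stay below $\nu D/2$ except with probability $e^{-\ell}$. Also $d^2+m\alpha^2+\nu D/2\le D^2$. If $f(x_k)\ge f(y)$ on $[s,t)$, induction therefore gives $\|x_k-y\|\le D$ on $[s,t]$, and
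\begin{equation}\label{basic}
\|x_t-y\|^2+2\alpha\sum_{k=s}^{t-1}\big(f(x_k)-f(y)\big)\le\big(\|x_s-y\|+\alpha\sqrt{32m\ell}\big)^2.
\end{equation}
Taking $y=x^*$ proves (i).

\emph{Proof of (ii).} Let $M_j$ be the minimum of $\Delta_k$ over $\max\{s,t-2^j\}\le k<t$. If $M_{j+1}<M_j$, then $M_{j+1}$ is attained at some $k<t-2^j$. Applying \eqref{basic} on $[k,t]$ with $y=x_k$ gives
$$2\alpha\,2^j(M_j-M_{j+1})\le32\alpha^2\,2^{j+1}\ell.$$
Hence $M_j-M_{j+1}\le32\alpha\ell$. Sum over $j<\lceil\log_2m\rceil\le\ell$, and use $\Delta_t\le M_0+\alpha$, which holds because $f$ is $1$-Lipschitz.

\emph{Proof of (iii).} Put $\bar\rho=m\alpha r-\alpha$, which we may assume is nonnegative. Let $q=\lceil\ell/\log2\rceil\le2\ell$ and $h=8qr$. Let $\tau$ be the first $k\ge s$ with $\|x_k-x_s\|>\bar\rho$ or $\Delta_k\le\max\{\alpha,hW_k\}$. For $k<\tau$, Jensen's inequality gives
$$\E[W_{k+1}|\mathcal F_k]\le\sqrt{W_k^2-2\alpha\Delta_k+\alpha^2}\le W_k-\frac{\alpha\Delta_k}{2W_k}\le W_k-\frac{\alpha h}2.$$
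Between times $k$ and $\tau$, the value of $W$ changes by at most $2\bar\rho+\alpha\le2m\alpha r$. Optional stopping yields $\E[\tau-k|\mathcal F_k]\le4mr/h=m/(2q)$ on $\{\tau>k\}$. By Markov's inequality, $\PP(\tau>k+\lfloor m/q\rfloor\,|\,\mathcal F_k)\le1/2$ on that event. Iterating $q$ times gives $\PP(\tau>t)\le2^{-q}\le e^{-\ell}$. If $\tau\le t$ and \eqref{test} holds, the second stopping condition must have occurred.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:window}, fix $T$, and consider only windows begun before $T$. The notation $\lesssim$ hides an absolute constant times an absolute power of $\ell_T$.

\medskip\noindent\textbf{Step I: The convex bound.}
A passing window has $m\ge1/r$, so there are $O(\ell_T)$ stages. In each stage, $m$ and $\alpha$ are increased $O(\ell_T)$ times. Hence there are $O(\ell_T^2)$ windows.

Let $B=\max\{1,W_0,\dots,W_T\}$. The length $m$ is doubled only if $m<r^{-1/a}$, or if a window with $\alpha=r^{1/a-1}$ fails. In the second case $mr^{1/a}<\rho+\alpha\le3B$. So every window satisfies
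$$m\le6Br^{-1/a},\qquad\alpha^2m\le6Br^{1/a-2}\le6B.$$
Applying Lemma~\ref{lem:window}(i) to the windows and their initial segments gives $B\lesssim1+\sqrt B$. Thus $B\lesssim1$. Summing the lengths of the windows gives $T\lesssim r_{T-1}^{-1/a}$, that is, $r_{T-1}\lesssim T^{-a}$.

Let $t\le T$ belong to a stage with level $r<1$, endpoints included. Let $\bar\alpha\le2r$ be the largest rate among the windows of this stage and the previous one. The previous stage ended with a passing window. Apply Lemma~\ref{lem:window}(iii) to that window, and then part (ii) to its remainder and to each later window. This gives a time $k\le t$ with
\begin{equation}\label{cert}
\Delta_k\le\max\{\bar\alpha,\,32\ell_TrW_k\},\qquad\Delta_t\lesssim\Delta_k+\bar\alpha.
\end{equation}
Hence $\Delta_t\lesssim r$. In the first stage, $\Delta_t\le B\lesssim1=r=\alpha$.

\medskip\noindent\textbf{Step II: The strongly convex bound.}
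By (A.5) and convexity, $\Delta_k\ge\mu W_k^2/(2B)$. So \eqref{cert} improves to $\Delta_t\lesssim\bar\alpha+r^2/\mu$.

Put $V(r)=r^\kappa+r^2/\mu$, and let $H\ge1$ be the least number such that $\alpha\le HV(r)$ in all windows. Since $V(2r)\le4V(r)$, we have $\Delta_t\lesssim HV(r)$ throughout the stage with level $r$. Every completed window of that stage therefore has $\rho\lesssim\sqrt{HV(r)/\mu}$.

The rate is raised only after a failed window with $r\le1/2$ and $m\ge r^{-2}$. For such a window $\alpha(mr-1)<\rho$, so
$$\alpha<2r\rho\lesssim\sqrt{HV(r)\,r^2/\mu}\le\sqrt H\,V(r).$$
Every rate is either $r^\kappa$ or at most twice such an $\alpha$. Hence $H\lesssim\sqrt H$, and $H\lesssim1$.

Since $\alpha\ge r^\kappa$, every failed window now satisfies
$$m<\frac1r+\frac{\rho}{\alpha r}\lesssim\frac{r^{-1-\kappa/2}}{\sqrt\mu}+\frac{r^{-\kappa}}{\mu}.$$
Every window has length one or at most twice the length of a failed window of its stage. So the same bound holds for $T$, with $r=r_{T-1}$. It follows that
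$$r^\kappa\lesssim(\sqrt\mu\,T)^{-b}+(\mu T)^{-1}\lesssim T^{-b}/\mu.$$
Finally, $\Delta_T\lesssim r^\kappa+r^2/\mu$, where $r^2\le r^\kappa$ and $r^2\lesssim T^{-2a}$. This gives both terms in the minimum.
\end{proof}

\subsection{A Lower Bound for Every $\theta$-Dissipative Scheduler}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction has parameters $g\in(0,1/16]$, $\sigma\in(0,1]$ and $M>0$, which are fixed in Step II.

\medskip\noindent\textbf{Step I: Two problems.}
For $(v,z)\in\R\times\R^2$, write $w=\|z\|$ and define
$$\varphi(v,z)=\tfrac12(v^2+w^2)+\operatorname{dist}\big((v,z),\mathcal K\big)^2,\qquad\mathcal K=\{(v,z):w\le v\}.$$
This function is $1$-strongly convex and $3$-smooth. The distance is non-increasing in $v$, so $\partial_v\varphi\le v$ everywhere. For $v\ge0$ the last term equals $\frac12(w-v)_+^2$, and $\partial_v\varphi=\min\{v,2v-w\}$.

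For $x=(v,z,u,y)\in\R^6$, let $\Phi(x)=\varphi(v,z)+\varphi(u,y)$. Its convex conjugate $\Phi^*$ is $\frac13$-strongly convex and $1$-smooth. Let $\mathbf e$ be the first basis vector, put $\Psi(p)=\Phi^*(p)+(2g-p_1)_+^2/(8g)$, and define
$$h_0(x)=\max_{\|p\|\le3}\{\langle p,x\rangle-\Phi^*(p)\},\qquad h_1(x)=\max_{\|p\|\le3}\{\langle p,x\rangle-\Psi(p)\}.$$
Both are convex, $3$-Lipschitz and $3$-smooth, and their gradients are the maximizers. We use four facts.
\begin{enumerate}
\item[(F1)] If $\|x\|\le1$, then $\|\nabla\Phi(x)\|\le3$, so $h_0$ and $\Phi$ have the same value and gradient at $x$. If also $\partial_v\Phi(x)\ge2g$, the extra term in $\Psi$ vanishes at the maximizer, so $h_1$ has this value and gradient too.
\item[(F2)] The minimizer of $h_1$ is $\nabla\Psi(0)=-\mathbf e/2$, and the minimum is $-\Psi(0)=-g/2$. On the unit ball around this point, $h_1=\Psi^*$. Since $\Psi$ is $(1+\frac1{4g})$-smooth, $h_1$ is $2g$-strongly convex there.
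\item[(F3)] $\partial_vh_1(x)\le\max\{v,2g\}$ everywhere. Indeed, if $p=\nabla h_1(x)$ has $p_1>2g$, then $x=x'+\nu p$ with $\nu\ge0$ and $\nabla\Phi(x')=p$. Hence $p_1\le v'\le v$.
\item[(F4)] Taking $p=2g\mathbf e$ gives $h_1(x)\ge2gv-2g^2$. So $h_1(x)-\min h_1\ge g/4$ whenever $v\ge-1/16$.
\end{enumerate}
Write $Y=\|y\|^2$ and $\vartheta=1-2\theta/b\in(0,1]$. Call $x$ \emph{active} if
$$2v-w\ge2g+MY^\vartheta v.$$
Let $z^\perp$ be the unit vector obtained by rotating $z/\|z\|$ through a right angle, with $0^\perp=0$. With $\xi$ a uniform random sign, problem $i\in\{0,1\}$ is
$$f_i=\lambda h_i,\qquad G(x;\xi)=\nabla f_i(x)+\lambda\xi\,\big(0,\ \sigma\mathbf 1\{x\text{ active}\}\,z^\perp,\ 0,\ y^\perp\big),$$
with exact losses. Both start from the same point, with $v_0=w_0=u_0=1/4$ and $\|y_0\|=1/2$. This point is within distance one of both minimizers. Thus problem $0$ is in $\mathcal P_\lambda$ and problem $1$ is in $\mathcal P_{2\lambda g}$.

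Put $\beta_t=\lambda\alpha_t\le1/4$. On problem $0$, a step gives
\begin{equation}\label{dyn}
\begin{aligned}
v_{t+1}&=(1-\beta_t)v_t+\beta_t(w_t-v_t)_+\ge(1-2\beta_t)v_t+\beta_tw_t,\\
w_{t+1}^2&=\bar w_t^2+\beta_t^2\sigma^2\mathbf 1\{x_t\text{ active}\},\qquad(1-2\beta_t)w_t\le\bar w_t\le(1-\beta_t)w_t,
\end{aligned}
\end{equation}
where $\bar w_t=w_t-\beta_t(w_t+(w_t-v_t)_+)$. The pair $(u,\|y\|)$ obeys the same relations, with noise term $\beta_t^2$ at every step. By induction, $v,w,u,\|y\|$ stay in $(0,1/2]$. So the iterates stay in the unit ball, and (F1) justifies \eqref{dyn}.

\medskip\noindent\textbf{Step II: The learning rate must decay.}
On problem $0$ we have $\Delta_t\ge\lambda Y_t/2$. Hence there is $C_0\ge1$, independent of $g,\sigma,M$, such that the event
$$E=\{Y_t\le C_0(t+1)^{-b}\text{ for all }t\ge0\}$$
has probability at least $2/3$. We work on $E$, and the rest of the argument is deterministic.

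Let $A_t=\min_{s\le t}\beta_s$. From
\begin{equation}\label{Y}
Y_{t+1}\ge(1-4\beta_t)Y_t+\beta_t^2\ge\min\{Y_t,\beta_t/4\}
\end{equation}
we obtain $A_t\le4Y_t$. Let $S$ be the sum of $\beta_t$ over $m\le t+1<2m$. Summing the first inequality of \eqref{Y} over this block and using Cauchy--Schwarz gives $S^2/m\le C_0m^{-b}(1+4S)$. Therefore
\begin{equation}\label{sum}
S\le5C_0m^{1-b},\qquad\text{and so}\qquad\sum_{t<N}\beta_t\le C_1N^{1-b}\ \text{ for all }N,
\end{equation}
where $C_1\ge1$ depends only on $C_0$ and $b$.

By \eqref{diss} and the definition of $E$,
$$\beta_t^2/A_t\le K^2(t+1)^{2\theta}A_t\le4K^2(t+1)^{2\theta}Y_t\le4K^2C_0Y_t^\vartheta.$$
Fix $M=8\cdot80^2K^2C_0$ and write $\varepsilon_t=MY_t^\vartheta$. Then
\begin{equation}\label{eps}
\varepsilon_t\ge2\cdot80^2\beta_t^2/A_t\ge4\beta_t,\qquad\varepsilon_t+4\beta_t\le d_t:=2MC_0(t+1)^{2\theta-b}.
\end{equation}
Since $1-2b+2\theta<0$, the block bound in \eqref{sum} lets us fix a deterministic $t_0$ with $d_{t_0}\le1/2$ and $\sum_{t\ge t_0}\beta_td_t\le1/2$. Set $\sigma=2^{-t_0}$. None of these constants depends on $g$.

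For a large integer $N$, put
$$\beta_*=5C_0N^{-b},\qquad R=\frac{\sigma\sqrt{\beta_*}}{80},\qquad g=\frac{R}{4C_1N^{1-b}}\le\frac R4.$$
Let $\tau$ be the first time with $\beta_\tau<\beta_*$. Since $A_{N-1}\le4C_0N^{-b}$, we have $\tau<N$.

\medskip\noindent\textbf{Step III: The noise holds $v$ and $w$ away from zero.}
Let $\delta_t=d_t+2g/R$. This sequence is non-increasing, $\delta_{t_0}\le1$, and $\sum_{t_0\le t<N}\beta_t\delta_t\le1$. Set $e_t=\pi_t=1$ for $t\le t_0$, and for $t\ge t_0$ define
$$e_{t+1}=(1-\beta_t)e_t+\beta_t\delta_t,\qquad\pi_{t+1}=(1-\beta_te_t)\pi_t.$$
Then $\delta_t\le e_{t+1}\le e_t\le1$ for $t\ge t_0$. Telescoping gives $\sum_{t_0\le t<N}\beta_te_t\le2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get $\pi_t\ge1/16$ for $t\le N$. So $L_t=\sigma\pi_t\sqrt{A_t}/5$ satisfies
\begin{equation}\label{level}
L_t\ge\sigma\sqrt{A_t}/80\ge R\qquad(t<\tau).
\end{equation}
We claim that
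\begin{equation}\label{claim}
v_t\ge L_t\quad\text{and}\quad w_t\ge(2-e_t)L_t\qquad(t<\tau).
\end{equation}
For $t\le t_0$, \eqref{dyn} gives $v_t,w_t\ge2^{-t}/4\ge\sigma/4\ge L_t$. Suppose that \eqref{claim} holds at some $t$ with $t_0\le t<\tau$. By \eqref{dyn}, $v_{t+1}\ge(1-\beta_te_t)L_t\ge L_{t+1}$.

If $x_t$ is active, we use $\sigma^2\beta_t\ge25L_t^2$ to get
$$w_{t+1}^2\ge\big[(1-4\beta_t)(2-e_t)^2+25\beta_t\big]L_t^2\ge(2-e_t+\beta_t)^2L_t^2\ge(2-e_{t+1})^2L_{t+1}^2.$$
If $x_t$ is not active, then $w_t>(2-\varepsilon_t)v_t-2g\ge(2-\varepsilon_t-2g/R)L_t$. By \eqref{eps},
$$w_{t+1}\ge(1-2\beta_t)w_t\ge(2-\delta_t)L_t\ge(2-e_{t+1})L_{t+1}.$$
This proves \eqref{claim}.

\medskip\noindent\textbf{Step IV: The two runs coincide until $\tau$.}
Let $\chi_t=2v_t-w_t-2g$, so that $\chi_0\ge0$. Suppose that $t<\tau$ and $\chi_t\ge0$. Since $w_t\ge R\ge4g$, \eqref{dyn} gives
$$2v_{t+1}-\bar w_t-2g\ge(1-2\beta_t)\chi_t+\beta_t(w_t-4g)\ge\chi_t/2.$$
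If $x_t$ is not active, the left side is $\chi_{t+1}$. If $x_t$ is active, then $\chi_t\ge\varepsilon_tv_t$. Moreover, \eqref{eps}, \eqref{level} and \eqref{claim} give $\varepsilon_tv_tw_t\ge2\beta_t^2\sigma^2$, so
$$w_{t+1}-\bar w_t\le\frac{\beta_t^2\sigma^2}{2\bar w_t}\le\frac{\beta_t^2\sigma^2}{w_t}\le\frac{\varepsilon_tv_t}2\le\frac{\chi_t}2.$$
In both cases $\chi_{t+1}\ge0$. Also $v_{t+1}\ge v_t/2\ge2g$. Hence $\partial_v\Phi(x_t)\ge2g$ for all $t\le\tau$.

Now run the scheduler on problem $1$ with the same signs and the same internal randomness. By (F1), it receives the same observations through time $\tau$. So on $E$ it also chooses $\beta_\tau<\beta_*$, and $v_t>0$ for $t\le\tau$.

\medskip\noindent\textbf{Step V: The second problem is solved slowly.}
On problem $1$, \eqref{diss} gives $\beta_t\le K(t+1)^\theta\beta_*$ for $t\ge\tau$. There is no noise in $v$, so (F3) gives $v_{t+1}\ge\min\{v_t,0\}-2g\beta_t$. With
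$$T=\big\lfloor(32Kg\beta_*)^{-1/(1+\theta)}\big\rfloor,$$
we obtain $v_t\ge-2gK\beta_*T^{1+\theta}\ge-1/16$ for all $t\le T$. By (F4), $\Delta_T\ge\lambda g/4$ on $E$. As $N\to\infty$, we have $g\asymp N^{-(1-b/2)}$ and $T\asymp N^{(1+b/2)/(1+\theta)}$. Thus $g\asymp T^{-a_\theta(b)}$, which proves the statement for the last iterate.

\medskip\noindent\textbf{Step VI: Averaged outputs.}
Let $\theta=0$. On problem $0$, \eqref{dyn} gives $u_t\ge\frac12\min_{s\le t}\|y_s\|$ and $Y_{t+1}\le\max\{Y_t,\beta_t\}$. The second inequality implies $Y_T\le\max\{Y_s,KA_s\}\le4KY_s$ for $s\le T$. So every point in the convex hull of $x_0,\dots,x_T$ has error at least $\lambda Y_T/(32K)$. The event $E$ therefore still has probability at least $2/3$, with a larger $C_0$. On problem $1$, every point of the convex hull has $v\ge-1/16$, and (F4) applies as before.
\end{proof}

\subsection{The Exact Frontiers}
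\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity in (i) and (ii).} Let $0<b'<1$. If $\theta\ge b'-1/2$, then
$$a_\theta(b')\ge\frac{(b'+1/2)(2-b')}{2+b'}\ge\frac12.$$
So Theorem~\ref{thm:lower} applies with exponent $b'$ whenever $a_\theta(b')<1/2$.

If $a>a_\theta(b)$, choose $b'<b$ and $a'<a$ with $a'>a_\theta(b')$. Two events of probability at least $2/3$ intersect. A scheduler attaining $(a,b)$ would thus give $cT^{-a_\theta(b')}\le CT^{-a'}$ for arbitrarily large $T$, which is false.

The number $b_\theta$ is the positive solution of $b=2a_\theta(b)$. If $b>b_\theta$, choose $b'\in(b_\theta,b)$, so that $2a_\theta(b')<b'<1$. A scheduler adapting with exponent $b$ would give $c^2T^{-2a_\theta(b')}\le CT^{-b'}$ for arbitrarily large $T$, which is again false.

\emph{Sufficiency in (i) and (ii).} Let $\kappa_0=2b/(2-b)\le2$. The condition $a\le a_\theta(b)$ reads $a(1+\kappa_0)\le1+\theta$. Run Algorithm~\ref{alg} with $\tilde a=\max\{a,1/3\}$ and $\kappa=\max\{\kappa_0,1/\tilde a-1\}$. Then $\tilde a(1+\kappa)\le1+\theta$, and Theorems~\ref{thm:diss} and~\ref{thm:upper} give (i). For (ii), make the same choice with $b=b_\theta$ and $a=b_\theta/2$.

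\emph{Part (iii).} The proof of \eqref{sum} used neither \eqref{diss} nor $b>1/2+\theta$. So a predefined sequence with exponent $b'\in(0,1)$ on $\mathcal P_\lambda$ satisfies $\sum_{t<T}\alpha_t\le C_2T^{1-b'}$ for some $C_2\ge1$. Let $\mu=1/(2C_2T^{1-b'})$. Take $f(x)=\mu x^2/2$ on $[-1,1]$, extended by its tangents, with exact gradients and $x_0=1$. Then $x_T\ge1/2$ and $\Delta_T\ge\mu/8$. This forces $a\le1-b'$ in the first statement and $b'\le2(1-b')$ in the second. Let $b'\uparrow b$.

Conversely, let $\gamma\in[1/2,1)$ and $\alpha_t=2^{-k\gamma}$ on the block $2^k\le t+1<2^{k+1}$. Lemma~\ref{lem:window}(i) gives $B\lesssim1$ in the notation of Appendix~\ref{app:upper}. Let $D_k$ be the gap at the start of block $k$. Parts (i) and (ii) of the lemma give $\Delta_t\lesssim D_k+2^{-k\gamma}$ inside the block, and $D_{k+1}\lesssim2^{-k(1-\gamma)}$. Under (A.5) they also give
$$D_{k+1}\lesssim2^{-k(1-\gamma)}D_k/\mu+2^{-k\gamma}.$$
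Applying this $\lceil\gamma/(1-\gamma)\rceil$ times shows that $(1-\gamma,\gamma)$ is attained. For $\gamma=2/3$, one application gives $\Delta_T\lesssim T^{-2/3}/\mu$.
\end{proof}

\subsection{Quadratics with Additive Gaussian Noise}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the second-moment method for mixtures \cite{ingster}. Suppose that $C$ exists. Let $N$ be large, and put $n=\lceil C_3N^{0.4}\rceil$, where $C_3\ge1$ is fixed below. Let $s^2=1/(4n)$, $g=s/\sqrt N$ and $x_0=0$. Write the noise as $s\xi_t$ with $\xi_t$ standard normal.

Draw $c\sim\mathcal N(0,s^2I)$. For a unit vector $u$, let $\Pi$ be the projection onto $u^\perp$, and define
$$f_0(x)=\tfrac12\|x-c\|^2,\qquad f_u(x)=\tfrac12\|\Pi(x-c)\|^2+\tfrac g2\big(\langle u,x\rangle+\tfrac12\big)^2.$$
With probability $1-o(1)$, $f_0\in\mathcal Q_1$ and $f_u\in\mathcal Q_g$. Let $\PP_0$ and $\PP_u$ be the laws of the runs, averaged over $c$.

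\medskip\noindent\textbf{Step I: The learning rate must decay.}
Under $\PP_0$, let $Y_t=\|x_t-c\|^2$. With probability at least $2/3-o(1)$, we have $Y_t\le C_0(t+1)^{-0.9}$ for all $t$, and $s^2\|\xi_t\|^2\ge1/8$ for $t\le2N$. On this event, for $t\le 2N$,
$$Y_{t+1}\ge Y_t-2\alpha_tY_t+\alpha_t^2/8-U_t,\qquad U_t=2\alpha_t(1-\alpha_t)s\langle x_t-c,\xi_t\rangle.$$
Given $c$ and the past, $U_t$ is a centered Gaussian with variance at most $\alpha_t^2Y_t$.

Consider the block $m\le t+1<2m$, where $m=2^k\le N$, and put $\bar Y=C_0m^{-0.9}$. The exponential supermartingale with parameter $1/(8\bar Y)$ shows that, except with probability $e^{-k-6}$,
$$\sum U_t\le\frac{\sum\alpha_t^2Y_t}{16\bar Y}+8\bar Y(k+6).$$
The block sum $S=\sum\alpha_t$ then satisfies $S^2/(16m)\le\bar Y(8k+49+2S)$, so $S=O(m^{0.1})$. By monotonicity, there is $C_1$, independent of $n$ and $N$, such that
$$D=\{\alpha_t\le C_1(t+1)^{-0.9}\text{ for all }t\le N\}$$
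has $\PP_0(D)\ge0.65$ for large $N$.

From now on we cap the rate used at step $t$ by $C_1(\min\{t,N\}+1)^{-0.9}$, while $D$ still refers to the proposed rates. Under every law, this changes neither the probability of $D$ nor the run on $D$.

\medskip\noindent\textbf{Step II: The conditional laws are close.}
Let $\hat c_t=\frac1{t+1}\sum_{k<t}(x_k-G_k)$ and $\varepsilon_t=1/(t+2)$. Under $\PP_0$, the posterior of $c$ is $\mathcal N(\hat c_t,s^2I/(t+1))$. So, given the past gradients,
$$Z_t=\sqrt{1-\varepsilon_t}\,(G_t-x_t+\hat c_t)/s$$
is standard normal. Under $\PP_u$ the same holds on $u^\perp$, while $\langle u,Z_t\rangle$ is independently $\mathcal N(\omega_t,1-\varepsilon_t)$. Here, with $X_t=\langle u,x_t\rangle$ and $\gamma_t=g(X_t+\frac12)$,
$$\omega_t=\sqrt{1-\varepsilon_t}\,\big(\gamma_t+\langle u,\hat c_t\rangle-X_t\big)/s.$$

Let $\zeta_t=\langle u,\xi_t\rangle$, and let $\|\cdot\|_2$ be the $L^2(\PP_u)$ norm. We have $X_{t+1}=X_t-\alpha_t(\gamma_t+s\zeta_t)$, and the rates are predictable. For $t\le N^{1.7}$ and large $N$, it follows that $\|X_t+\frac12\|_2^2\le\frac14+O(s^2)\le1$, so $\|\gamma_t\|_2\le g$. For $k\le t<N$ this gives
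$$\|X_t-X_k\|_2=O\big(gN^{0.1}+s(k+1)^{-0.4}\big)=O\big(s(k+1)^{-0.4}\big).$$
Since
$$\langle u,\hat c_t\rangle-X_t=\frac1{t+1}\Big[\sum_{k<t}(X_k-X_t-\gamma_k-s\zeta_k)-X_t\Big],$$
we get $\|\omega_t\|_2=O((t+1)^{-0.4})$. Hence $\E_u\sum_{t<N}\omega_t^2\le C_2N^{0.2}$, with $C_2$ independent of $C_3$.

\medskip\noindent\textbf{Step III: A random direction cannot be detected.}
Put $Q=100C_2N^{0.2}$, and consider the first $N$ gradients. Let $\tilde\PP_u$ follow the conditional law of $\PP_u$ at step $t$ if $\sum_{k\le t}\omega_k^2\le Q$, and that of $\PP_0$ otherwise. By Markov's inequality, $\tilde\PP_u$ is within $0.01$ of $\PP_u$ in total variation. Let $L_u=d\tilde\PP_u/d\PP_0$.

Take unit vectors $u,u'$ and let $\varrho=\langle u,u'\rangle$. The product of their likelihood ratios at step $t$ has conditional $\PP_0$-mean one if either law has switched to $\PP_0$. Otherwise, Gaussian integration gives the mean
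$$\frac1{\sqrt{1-\varrho^2\varepsilon_t^2}}\exp\left(\frac{2\varrho\,\omega_t\omega_t'-\varrho^2\varepsilon_t(\omega_t^2+\omega_t'^2)}{2(1-\varrho^2\varepsilon_t^2)}\right)\le e^{|\varrho|(\varepsilon_t^2+\omega_t^2+\omega_t'^2)}.$$
The product of these conditional means is at most $e^{|\varrho|(1+2Q)}$ on every path. Therefore $\E_0[L_uL_{u'}]\le e^{|\varrho|(1+2Q)}$.

For independent uniform $u,u'$, the variable $\sqrt n\,\varrho$ is sub-Gaussian with an absolute constant. So the chi-square divergence of the mixture of the $\tilde\PP_u$ from $\PP_0$ is at most $10^{-4}$ once $C_3$ is large enough. For uniform $u$, the event $D$ thus has probability at least $0.63$.

\medskip\noindent\textbf{Step IV: The flat direction is solved slowly.}
Let $T=\lfloor c_1N^{0.9}/g\rfloor$ for a small constant $c_1$. Then $g\asymp N^{-0.7}$ and $T\asymp N^{1.6}$. Moreover,
$$\|X_T\|_2=O\big(gN^{0.1}+gTN^{-0.9}+s\big)=O(c_1)+o(1).$$
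So, for small $c_1$ and large $N$, both $D$ and $X_T\ge-1/4$ hold with probability at least $0.62$. On this event the original run has $\Delta_T\ge g/32$. The assumed guarantee holds with probability at least $2/3-o(1)$, so the two events intersect. This gives $g^2\le32CT^{-0.9}$, that is, $N^{-1.4}=O(N^{-1.44})$, a contradiction.
\end{proof}

\end{document}
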